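# A Short Convergence Proof for Broadcast-Based Decentralized Convex Optimization on a Compact Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Li and Valero proposed an asynchronous broadcast subgradient method with momentum and stale neighbor gradients. Their main theorem says that all nodes converge almost surely to one optimal point. This paper gives a short, self-contained proof for convex objectives on a compact convex set, under independent balanced broadcasts on a connected graph, local step sizes 1/(number of updates), and their summability condition on the two extra terms. Consensus and optimality come from the same inequality, without a spectral estimate or a preliminary consensus bound. The proof covers mixing weights $0<\theta<1$, and a short supplement covers $\theta=1$. Their accompanying rate theorem is shown to be false as stated, and a corrected version is proved for $\theta<1$ and strong convexity modulus above $1/2$, with feasible starting points and extra weights at most the squared step size.**

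***Index Terms*—Decentralized algorithm, Broadcast gossip, Subgradient method, Almost sure convergence.**

## I. Introduction

In an edge network, data often have to stay on the devices that produce them. Zhao, Li and Valero [1] address this with an algorithm in which a node wakes up at random and broadcasts its estimate. Each receiver mixes that estimate with its own and takes a projected subgradient step. Their main result [1, Theorem IV.2] is that all estimates converge almost surely to a common minimizer of the total objective.

The usual proof of such a result has two stages. The first shows that the nodes agree fast enough, using a spectral bound for random mixing matrices. The second tracks the distance to a minimizer and uses the first stage to control the error caused by disagreement. Is the first stage needed?

It is not. The second stage usually bounds the mixing step by convexity of the squared norm, which discards a negative term of the order of the squared disagreement. If that term is kept, it absorbs the error and also proves consensus.

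Section II reviews earlier proofs, and Section III fixes the problem. Section IV states the algorithm, assumptions and theorems. Section V treats the hybrid protocol, and Section VI concludes. Appendices A–C contain the whole proof of the main theorem. Appendix D concerns rates and is not needed for it.

## II. Related Work

Broadcast gossip was studied for averaging in [2]. Nedić [3] combined it with subgradient steps and proved almost sure convergence, and hers is the closest earlier result. Variants appear in [4], [5]. The proof in [1] follows [5] and refers to it for the remaining deductions. It uses a contraction estimate for the mixing matrices, a step size lemma from [3] valid after a random time, and separate supermartingale arguments for consensus and optimality.

The same division appears in the pairwise gossip analysis of Lee and Nedić [6]. Their inequality (9) discards the negative term, and their Lemma 4 then bounds the disagreement separately. Recent synchronous analyses also start from a separate consensus estimate [7, Lemma 3.1].

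The individual devices used here are known. The exact decrease of a quadratic function under averaging is a standard tool for consensus [8], [9]. Absorbing a first-order error into such a decrease is familiar from random projection methods [10]. To my recollection, Srivastava and Nedić [11] also retain a disagreement term, for a different scheme with diminishing mixing weights. Lemma A.1 is a variant of the Robbins–Siegmund theorem [12], and Appendix C is the usual stochastic quasi-Fejér argument [13].

The contribution is to combine these devices so that the consensus stage, the matrix analysis and the step size lemma of [3] are no longer needed. The only probability theorems used in the main proof are the strong law of large numbers and Doob's theorem that a martingale bounded below by a constant converges almost surely to a finite limit [14].

## III. Problem Statement

A connected undirected graph has nodes $1,\dots,m$, where $m\ge2$. Node $i$ has neighbor set $\mathcal N_i$ and a convex function $F_i:\mathbb R^n\to\mathbb R$. The problem is

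$$\min_{x\in X}\ F(x):=\sum_{i=1}^m F_i(x). \tag{1}$$

Write $F^*$ for the optimal value and $X^*$ for the set of minimizers, which need not be a single point.

## IV. Algorithm

### A. The decentralized iteration

Fix starting points $x_{-1}^i=x_0^i\in\mathbb R^n$. At tick $k\ge1$, node $i_k$ broadcasts and a set $J_k\subseteq\mathcal N_{i_k}$ receives. Each $i\in J_k$ computes

$$\begin{aligned}
y_k^i&=\theta x_{k-1}^{i_k}+(1-\theta)x_{k-1}^i,\\
x_k^i&=P_X\Big[y_k^i-\alpha_{i,k}g_k^i-\rho_{i,k}\sum_{u\in\mathcal N_i}\tilde g_k^{i,u}+\beta_{i,k}(x_{k-1}^i-x_{k-2}^i)\Big].
\end{aligned}\tag{2}$$

Here $P_X$ is the Euclidean projection, $g_k^i\in\partial F_i(y_k^i)$, and $\tilde g_k^{i,u}$ is a subgradient of $F_u$ at an earlier estimate of node $u$, with arbitrary delay. For $i\notin J_k$, put $x_k^i=y_k^i=x_{k-1}^i$. As in [1], the step size is

$$\alpha_{i,k}=1/\max\{1,\Gamma_i(k)\},\qquad \Gamma_i(k)=\#\{l\le k:i\in J_l\}.$$

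Let $K$ be the convex hull of $X$ and the starting points. It contains every $x_k^i$ and $y_k^i$. Let $\Omega_k$ be the history through tick $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\Omega_k]$.

### B. Convergence results

Assumptions 1–3 correspond to those of [1]. Assumption 4 spells out the random broadcast model, which [1] takes from [3].

**Assumption 1.** *The subgradients of each $F_i$ at points of $K$ have norm at most $G$. In particular, $F_i$ is $G$-Lipschitz on $K$.*

**Assumption 2.** *The set $X$ is nonempty, convex and compact. The diameter of $K$ is denoted by $d$.*

**Assumption 3.** *The weights $\rho_{i,k},\beta_{i,k}$ are nonnegative, and $\sum_k(\rho_{i,k}+\beta_{i,k})/(k\alpha_{i,k})<\infty$ almost surely for each $i$.*

**Assumption 4.** *The pairs $(i_k,J_k)$ are identically distributed, and each is independent of $\Omega_{k-1}$. The probabilities $q_{ij}=\mathbb P(i_k=j,\ i\in J_k)$ are at least $q_*>0$ whenever $i$ and $j$ are neighbors, and they are balanced:*

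$$\delta_i:=\mathbb P(i\in J_k)=\sum_jq_{ij}=\sum_jq_{ji}. \tag{3}$$

Clocks of equal rate with reliable links satisfy (3), as do such clocks with symmetric link failure probabilities. In [1], balance enters through its Lemma A.4.

Put $\bar x_k=\frac1m\sum_ix_k^i$. The next two theorems contain [1, Theorems IV.1 and IV.2].

**Theorem IV.1.** *Let Assumptions 1–4 hold and $0<\theta\le1$. Almost surely, $\sum_k\|x_k^i-\bar x_k\|^2<\infty$ for every $i$. Consequently,*

$$\sum_{k\ge1}\frac1k\|x_{k-1}^i-\bar x_{k-1}\|<\infty\quad\text{and}\quad\|x_k^i-\bar x_k\|\to0.$$

*Proof.* See Appendix B. □

**Theorem IV.2 (main theorem).** *Let Assumptions 1–4 hold and $0<\theta\le1$. There is a random point $x^*\in X^*$ such that, almost surely, $x_k^i\to x^*$ for every $i$.*

*Proof.* See Appendix C. □

**Remark 1.** Section VI of [1] also allows $\theta=0$, but both theorems fail there. Take two nodes with $X=[-1,1]$, objectives $(x-1)^2$ and $(x+1)^2$, and $\rho_{i,k}=\beta_{i,k}=0$. Started at $1$ and $-1$ respectively, they never move.

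For strongly convex $F_i$, [1, Theorem IV.3] further asserts that $A_T$ and $B_T^{(1)}$ are $O(\log T/T)$, where

$$A_T=\frac1T\sum_{k=1}^T\mathbb E\sum_iF_i(x_k^i)-F^*,\qquad B_T^{(s)}=\frac1T\sum_{k=1}^T\mathbb E\sum_i\|x_k^i-x^*\|^s.$$

That assertion needs correction, even for the choice $\rho_{i,k}=\beta_{i,k}=\alpha_{i,k}^2$ made in its proof.

**Theorem IV.3.** *Suppose $0\le\rho_{i,k},\beta_{i,k}\le\alpha_{i,k}^2$.*

*(a) There is a strongly convex instance satisfying Assumptions 1–4 such that, for every $\theta\in(0,1]$, some $c_0>0$ and all large $T$, one has $A_T\ge c_0T^{-1/2}$ and $B_T^{(1)}\ge c_0T^{-1/4}$.*

*(b) Let Assumptions 1–4 hold, let $0<\theta<1$, and let the starting points lie in $X$. If every $F_i$ is $\lambda$-strongly convex with $\lambda>1/2$, then $A_T$ and $B_T^{(2)}$ are at most $O(\log T/T)$.*

*Proof.* See Appendix D. □

## V. The Hybrid Protocol

In [1, Algorithms 2 and 3], each IoT device belongs to one edge node, which adds the subgradients returned by its devices. This sum is a subgradient of the sum of their objectives. The edge nodes therefore run (2) on these aggregated objectives, and Appendices A–C use nothing about the vectors $\tilde g_k^{i,u}$ except their boundedness. Theorems IV.1 and IV.2 thus apply to the protocol, run without its stopping rule, whenever their hypotheses hold for the edge network.

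## VI. Conclusion

Under Assumptions 1–4, a broadcast dissipates a fixed multiple of the squared disagreement on average. Disagreement costs the subgradient step only a multiple of $1/k$ times its first power. Completing a square leaves a summable error, and both consensus and convergence to a minimizer follow.

## Appendix A: Three Lemmas

For $z\in X$, set

$$V_k(z)=\sum_i\|x_k^i-z\|^2,\qquad D_k=\max_{i,j}\|x_k^i-x_k^j\|,\qquad \Delta_k=F(\bar x_k)-F^*.$$

Almost surely every node updates at some tick. Hence, for all large $k$, the estimates lie in $X$ and $\Delta_k\ge0$.

**Lemma A.1.** *Let $\xi_k$ be uniformly bounded martingale differences, and let $\varepsilon_k\ge0$ be almost surely summable. Suppose that almost surely, for all large $k$, the random variables $v_k,u_k$ are nonnegative and*

$$v_k-v_{k-1}+u_k\le\xi_k+\varepsilon_k.$$

*Then almost surely $v_k$ converges and $\sum_ku_k<\infty$.*

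*Proof.* Let $M_k=\sum_{l\le k}\xi_l$. The sequence $w_k=v_k+\sum_{l\le k}(u_l-\varepsilon_l)-M_k$ is eventually nonincreasing, so almost every path of $M_k$ is bounded below. For each integer $N\ge1$, the martingale stopped on first falling below $-N$ is bounded below by a constant, so it converges by Doob's theorem. Almost every path is never stopped for some $N$, so $M_k$ converges. Then $w_k$ is bounded below and converges, and hence so does $v_k+\sum_{l\le k}u_l$. Both conclusions follow from nonnegativity. □

**Lemma A.2 (mixing).** *Let $R_k=\sum_{i,j}q_{ij}\|x_k^i-x_k^j\|^2$. Then $R_k\ge q_*D_k^2/m^2$, and every $\Omega_{k-1}$-measurable $w\in K$ satisfies*

$$\mathbb E_{k-1}\sum_i\|y_k^i-w\|^2=\sum_i\|x_{k-1}^i-w\|^2-\theta(1-\theta)R_{k-1}.$$

*Proof.* Join two nodes with the farthest estimates by a path of fewer than $m$ edges. Across some edge the estimates differ by at least $D_k/m$, which gives the first claim.

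For the second, drop the index $k-1$. When $i$ receives from $j$,

$$\|y_k^i-w\|^2-\|x^i-w\|^2=\theta\big(\|x^j-w\|^2-\|x^i-w\|^2\big)-\theta(1-\theta)\|x^i-x^j\|^2.$$

Multiply by $q_{ij}$ and sum over $i,j$. The terms in the large parentheses cancel by (3). □

**Lemma A.3 (local step).** *There is an almost surely summable sequence $\varepsilon_k\ge0$ such that, simultaneously for all $w\in X$,*

$$V_k(w)\le\sum_i\|y_k^i-w\|^2-\frac2k\sum_{i\in J_k}\frac{F_i(y_k^i)-F_i(w)}{\delta_i}+\varepsilon_k.$$

*Proof.* For $i\in J_k$, write (2) as $x_k^i=P_X[y_k^i-g_k^i/(k\delta_i)+e_k^i]$, and put $e_k^i=0$ otherwise. Then

$$\|e_k^i\|\le k\alpha_{i,k}\left[\frac{G\,|\Gamma_i(k)-k\delta_i|}{k^2\delta_i}+\frac{mG\rho_{i,k}+d\beta_{i,k}}{k\alpha_{i,k}}\right].$$

The factor $k\alpha_{i,k}$ tends to $1/\delta_i$ by the strong law. The binomial variable $\Gamma_i(k)$ has variance at most $k$, so the first term in the bracket has mean $O(k^{-3/2})$ and is almost surely summable. The second is summable by Assumption 3. Thus $\sum_k\|e_k^i\|<\infty$ almost surely.

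Projection does not increase the distance to $w\in X$. Expanding the square gives, for $i\in J_k$,

$$\|x_k^i-w\|^2\le\|y_k^i-w\|^2-\frac{2\langle g_k^i,y_k^i-w\rangle}{k\delta_i}+2d\|e_k^i\|+\Big(\|e_k^i\|+\frac G{k\delta_i}\Big)^2.$$

The last two terms are summable in $k$ and do not involve $w$. Use $\langle g_k^i,y_k^i-w\rangle\ge F_i(y_k^i)-F_i(w)$ and add over the nodes. □

## Appendix B: Proof of Theorem IV.1

Fix $z\in X^*$ and write $V_k=V_k(z)$. We show that, almost surely,

$$V_k\ \text{converges},\qquad\sum_kD_k^2<\infty,\qquad\sum_k\frac{\Delta_{k-1}}k<\infty. \tag{4}$$

Theorem IV.1 then follows from $\|x_k^i-\bar x_k\|\le D_k$ and the Cauchy–Schwarz inequality.

Both $y_k^i$ and $\bar x_{k-1}$ are convex combinations of the estimates at time $k-1$, so $F_i(y_k^i)\ge F_i(\bar x_{k-1})-GD_{k-1}$. Lemma A.3 gives $V_k\le Q_k+\varepsilon_k$, where

$$Q_k=\sum_i\|y_k^i-z\|^2-\frac2k\sum_{i\in J_k}\frac{F_i(\bar x_{k-1})-F_i(z)-GD_{k-1}}{\delta_i}.$$

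The $Q_k$ are uniformly bounded, and so are the martingale differences $\xi_k=Q_k-\mathbb E_{k-1}Q_k$. Computing $\mathbb E_{k-1}Q_k$ from Lemma A.2 and $\mathbb P(i\in J_k\mid\Omega_{k-1})=\delta_i$ yields

$$V_k-V_{k-1}+\frac2k\Delta_{k-1}\le-\theta(1-\theta)R_{k-1}+\frac{2mG}kD_{k-1}+\xi_k+\varepsilon_k. \tag{5}$$

**The case $0<\theta<1$.** Put $c=\theta(1-\theta)q_*/(2m^2)>0$. Then

$$\theta(1-\theta)R_{k-1}\ge2cD_{k-1}^2,\qquad\frac{2mG}kD_{k-1}\le cD_{k-1}^2+\frac{m^2G^2}{ck^2}.$$

Therefore

$$\boxed{\;V_k-V_{k-1}+cD_{k-1}^2+\frac2k\Delta_{k-1}\le\xi_k+\varepsilon_k+\frac{m^2G^2}{ck^2}\;} \tag{6}$$

and Lemma A.1 gives (4).

**The endpoint $\theta=1$.** The negative term in (5) now vanishes. We recover one by adding $S_k=\sum_i\|x_k^i-\bar x_k\|^2$ to $V_k$. Below, $x^i,\bar x,D,R$ are taken at time $k-1$. Let $\bar y$ be the mean of the $y_k^i$, and put

$$h=\bar y-\bar x=\frac1m\sum_{i\in J_k}(x^{i_k}-x^i).$$

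For large $k$ we have $\bar y\in X$. The mean minimizes the sum of squared distances, so Lemma A.3 with $w=\bar y$ gives $S_k\le V_k(\bar y)\le Q_k'+\varepsilon_k$, where

$$Q_k'=\sum_i\|y_k^i-\bar x\|^2-m\|h\|^2+\frac{2GD}k\sum_{i\in J_k}\frac1{\delta_i}.$$

By Lemma A.2, $\mathbb E_{k-1}Q_k'=S_{k-1}-m\,\mathbb E_{k-1}\|h\|^2+2mGD/k$. Moreover,

$$D\,\mathbb E_{k-1}\|h\|\ge\mathbb E_{k-1}\langle x^{i_k}-\bar x,h\rangle=\frac1m\sum_{i,j}q_{ij}\langle x^j-\bar x,x^j-x^i\rangle=\frac R{2m}.$$

The last equality uses (3) and $2\langle x^j-\bar x,x^j-x^i\rangle=\|x^j-\bar x\|^2-\|x^i-\bar x\|^2+\|x^i-x^j\|^2$. Hence $m\,\mathbb E_{k-1}\|h\|^2\ge2c'D^2$ with $c'=q_*^2/(8m^5)$.

Add the bound for $S_k$ to (5) and complete the square as before. For large $k$, this gives (6) for $V_k+S_k$, with $c'$ in place of $c$, martingale differences $\xi_k+Q_k'-\mathbb E_{k-1}Q_k'$, and error $2\varepsilon_k+4m^2G^2/(c'k^2)$. By Lemma A.1, both series in (4) converge and so does $V_k+S_k$. Since $S_k\le mD_k^2\to0$, (4) follows. □

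## Appendix C: Proof of Theorem IV.2

Almost surely, (4) holds for all $z$ in a countable dense subset of $X^*$. Fix such an outcome. Since $|V_k(z)-V_k(z')|\le2md\|z-z'\|$, the sequence $V_k(z)$ converges for every $z\in X^*$.

As $\sum1/k=\infty$, (4) forces $\liminf\Delta_k=0$. By compactness and continuity, a subsequence of $\bar x_k$ tends to some $x^*\in X^*$. Because $D_k\to0$, we have $V_k(x^*)\to0$ along that subsequence. The whole sequence $V_k(x^*)$ converges, so its limit is $0$. Thus $x_k^i\to x^*$ for every $i$. □

## Appendix D: Proof of Theorem IV.3

Weights bounded by $\alpha_{i,k}^2$ satisfy Assumption 3, because $k\alpha_{i,k}\to1/\delta_i$ almost surely.

**(a)** Take two nodes. At each tick a uniformly chosen node broadcasts and the other receives. By the strong law, there is $N\ge144$ such that the event

$$H=\{\Gamma_i(k)\ge k/3\text{ for both }i\text{ and all }k>N\}$$

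has probability at least $1/2$. Let $X=[0,1]$, $\lambda=2^{-N-2}$, $F_1(x)=F_2(x)=\lambda x^2/2$ and $x_0^1=x_0^2=1$. Then $x^*=0$ and $F^*=0$.

Put $\mu_k=\min_ix_k^i$. If $\alpha\le1$ is the step size used at tick $k$, then (2) gives

$$\mu_k\ge(1-\lambda\alpha)\mu_{k-1}-\alpha^2(\lambda+1-\mu_{k-1}). \tag{7}$$

In particular $1-\mu_k\le2(1-\mu_{k-1})+2\lambda$, so $1-\mu_N\le2^{N+1}\lambda=1/2$.

On $H$, for $k>N$, (7) implies $\mu_k\ge(1-\frac1{4k})\mu_{k-1}-18/k^2$. Hence $\nu_k=\mu_k-36/k$ satisfies $\nu_k\ge(1-\frac1{4k})\nu_{k-1}$, with $\nu_N\ge1/4$. So on $H$, $\mu_k$ is at least a fixed positive multiple of $k^{-1/4}$ for $k>N$. Taking expectations and averaging proves both lower bounds.

**(b)** Let $z=x^*$, and let $C$ denote constants independent of $k$. For a node $i$, set

$$a=\alpha_{i,k}\mathbf 1_{\{i\in J_k\}},\qquad b=\frac{\mathbf 1_{\{i\in J_k\}}}{k\delta_i},\qquad r=1-\frac{\Gamma_i(k)}{k\delta_i},$$

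so that $a=b+ar$. By exchangeability, $\mathbb P(i\in J_k\mid\Gamma_i(k))=\Gamma_i(k)/k$, and thus $\mathbb E[a\mid\Gamma_i(k)]\le1/k$. It follows that $\mathbb E[ar^2]\le\mathbb E[r^2]/k\le C/k^2$. Since $a^2\le2b^2+2ar^2$, also $\mathbb E[a^2]\le C/k^2$.

The function $\phi_i(y)=2(F_i(y)-F_i(z))+\frac12\|y-z\|^2$ vanishes at $z$ and is $L$-Lipschitz on $X$, with $L=2G+d$. Write $y=y_k^i$. The two extra terms in (2) have norm at most $Ca^2$, so strong convexity gives

$$\begin{aligned}
\|x_k^i-z\|^2&\le\|y-z\|^2-a\phi_i(y)-a(\lambda-\tfrac12)\|y-z\|^2+Ca^2\\
&\le\|y-z\|^2-b\phi_i(y)+Car^2+Ca^2.
\end{aligned}$$

The second line uses $L|r|t-(\lambda-\frac12)t^2\le L^2r^2/(4\lambda-2)$.

Now use $\phi_i(y)\ge\phi_i(\bar x_{k-1})-LD_{k-1}$, sum over $i$, and take expectations. Lemma A.2 and the completion of the square used for (6) give

$$\mathbb EV_k\le\mathbb EV_{k-1}-c\,\mathbb ED_{k-1}^2-\frac1k\mathbb E\sum_i\phi_i(\bar x_{k-1})+\frac C{k^2}. \tag{8}$$

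Put $\eta=2-1/\lambda>0$. Since $\Delta_k\ge\frac{m\lambda}2\|\bar x_k-z\|^2$ and $V_k\le m\|\bar x_k-z\|^2+mD_k^2$, we have

$$\sum_i\phi_i(\bar x_k)=2\Delta_k+\frac m2\|\bar x_k-z\|^2\ge\eta\Delta_k+V_k-mD_k^2.$$

Multiplying (8) by $k$ therefore yields

$$k\,\mathbb EV_k-(k-1)\,\mathbb EV_{k-1}+\mathbb E\big[(ck-m)D_{k-1}^2+\eta\Delta_{k-1}\big]\le C/k.$$

Sum over $k\le T+1$. As $D_k\le d$, this gives $\sum_{k\le T}\mathbb E[kD_k^2+\Delta_k]=O(\log T)$. Both claims now follow from

$$\sum_iF_i(x_k^i)-F^*\le\Delta_k+mG\Big(kD_k^2+\frac1k\Big),\qquad V_k\le\frac2\lambda\Delta_k+mD_k^2.\qquad\square$$

## References

[1] L. Zhao, F. Li, and M. Valero, "Hybrid decentralized data analytics in edge computing empowered IoT networks," *IEEE Internet Things J.*, 2021.

[2] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Process.*, vol. 57, no. 7, pp. 2748–2761, 2009.

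[3] A. Nedić, "Asynchronous broadcast-based convex optimization over a network," *IEEE Trans. Autom. Control*, vol. 56, no. 6, pp. 1337–1351, 2011.

[4] L. Zhao, W.-Z. Song, X. Ye, and Y. Gu, "Asynchronous broadcast-based decentralized learning in sensor networks," *Int. J. Parallel Emergent Distrib. Syst.*, 2017, doi:10.1080/17445760.2017.1294690.

[5] L. Zhao, "Fast decentralized data analytics in IoT wireless networks," *IEEE Access*, vol. 7, pp. 181531–181545, 2019.

[6] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," arXiv:1304.1757, 2013.

[7] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[8] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

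[9] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[10] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, pp. 225–253, 2011.

[11] K. Srivastava and A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[13] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
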